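# Identifying Generic Predictive State Representations Using Deterministic Policies with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive state representations (PSRs) are usually learned from policies that give every needed test a chance of being executed. Reward-maximizing policies are typically deterministic and execute an exponentially small share of the tests. We ask when their data nevertheless determines the whole system. Call a policy *split* if the last action-observation pair decides which of two fixed groups contains the next action. With two actions, this means deterministic and reactive. For almost every system with positive parameters and rank at least two, a split policy leaves infinitely many models of that rank.

Our main theorem is a converse. Suppose there are more observations than actions. Then for almost every system of any rank, and simultaneously for all policies that are not eventually split, the true system is the only model of lowest rank that fits the data. With equally many observations and actions, finitely many models remain. With one observation fewer, the statement fails. The policy need not randomize, and remembering two observations suffices at every rank. In the case of uniqueness, $n$ sufficiently long independent trajectories give every fixed prediction to within $O_P(n^{-1/2})$, without knowledge of the policy or the rank. We make no claim of computational efficiency.

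## 1. Introduction

A predictive state representation (PSR) describes a partially observable system through the probabilities of tests, which are experiments made of actions and observations (Littman et al., 2002). These probabilities are observable, so one can hope to build the model from whatever experience an agent happens to have.

Bowling et al. (2006) pursued this hope. They showed that the usual Monte Carlo estimator is biased when actions depend on earlier observations, and they corrected it. One of their aims was to learn from an agent that is maximizing reward. The corrected estimators, however, apply only to tests that the policy executes with positive probability. A reward-maximizing policy is typically deterministic, so at no history does it show the outcomes of two different actions. Their analysis does not say whether such data can determine a PSR.

We show that, for generic systems, the answer depends on the policy's memory. Take two actions and at least three observations. If each action is a function of the last action-observation pair, the data generally cannot determine the system. Every policy that does not eventually take this form determines almost every system, among models of no greater rank. The required memory does not grow with the rank, and the state need not be recoverable from one-step predictions. The exceptional null set is the same for all policies, so the result covers policies that are computed from the system itself.

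Section 2 gives definitions and reviews earlier work. Section 3 describes the policies that fail. Section 4 proves the main theorem, for any alphabets with at least as many observations as actions. Section 5 turns it into an estimator, and Section 6 applies it to agents that maximize reward.

## 2. Background

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, each with at least two elements. A pair $z=ao$ is a *letter*, and $\mathcal Z$ is the set of letters. Histories and tests are words, and $\phi$ is the empty word.

As in Bowling et al. (2006), the probability of a history factors as $\pi(h)p(h)$. Here $\pi(h)$ is the product of the policy's action probabilities, and $p(h)$ is the product of the system's observation probabilities. We identify a *system* with a function $p\ge0$ such that
$$p(\phi)=1,\qquad \sum_o p(hao)=p(h)\quad\text{for all }h,a .$$
The prediction of test $t$ at history $h$ is $p(ht)/p(h)$. Policies may be deterministic or randomized, and may have unbounded memory.

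Let $L=\{h:\pi(h)>0\}$. An action $a$ is *available* at $h\in L$ if $hao\in L$. This does not depend on $o$, and every $h\in L$ has an available action.

The data are independent trajectories starting from $\phi$. When $p$ is positive, their distribution determines $L$ and the values of $p$ on $L$, even if $\pi$ is unknown, because $p(hao)/p(h)=\Pr(o|ha)$. It depends on no other value of $p$. We therefore say that a system $q$ *fits* if $q=p$ on $L$. Without a limit on model size nothing can be inferred outside $L$, so we ask whether $p$ is the only fitting system of its rank or lower.

### 2.1. Predictive State Representations

The *rank* of a system is the rank of the matrix $(p(ht))_{h,t}$ (Singh et al., 2004). Let $\Theta_r$ be the affine space of tuples $\theta=(x,(B_z)_{z\in\mathcal Z})$, with $x\in\mathbb R^r$ and $B_z\in\mathbb R^{r\times r}$, such that
$$\mathbf 1^\top x=1,\qquad \mathbf 1^\top\sum_oB_{ao}=\mathbf 1^\top\quad\text{for all }a. \tag{1}$$
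For $h=z_1\ldots z_n$ write
$$B_h=B_{z_n}\cdots B_{z_1},\qquad x(h)=B_hx,\qquad p_\theta(h)=\mathbf 1^\top x(h).$$

Every system of rank at most $r$ equals some $p_\theta$. To see this, take a PSR whose core tests include the empty test, change basis so that this test is read off by $\mathbf 1^\top$, and pad with unused states. The $\theta$ with positive entries form an open subset of $\Theta_r$. They are $r$-state POMDPs in which the next state and the observation are drawn jointly.

Solving (1) for some of the entries leaves a set of free coordinates. We call $\theta$ *generic* if its free coordinates are algebraically independent over $\mathbb Q$. A system $p_\theta$ with such a $\theta$ is a *generic system of rank $r$*. Non-generic parameters form a Lebesgue null set. Considering minors gives the following principle.

> **(G)** If the entries of a matrix are polynomials in $\theta$ with rational coefficients, then its rank at any generic point is its maximum rank over $\Theta_r$.

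We apply (G) by computing ranks at *diagonal* points. At such a point $x=\mathbf 1/r$ and $B_z=\mathrm{diag}(\beta^1_z,\ldots,\beta^r_z)$, with $\sum_o\beta^i_{ao}=1$ for all $i$ and $a$.

**Lemma 1** *Let $\theta$ be generic. Every $B_z$ is invertible and every $p_\theta(h)$ is nonzero. If $w_1,\ldots,w_r$ have distinct lengths, then the vectors $x(w_j)$ form a basis, and so do the rows $\mathbf 1^\top B_{w_j}$.*

**Proof.** The first two claims hold at a diagonal point with positive $\beta$. For the others, let $\beta(w)$ be the product of $\beta_z$ over the letters of $w$. It is a polynomial of degree $|w|$ in the free coordinates of $\beta$. Polynomials of distinct degrees are linearly independent, so some $\beta^1,\ldots,\beta^r$ make the matrix $(\beta^i(w_j))_{i,j}$ invertible. Both families are bases at that diagonal point. Now apply (G). □

In particular, a generic system of rank $r$ is positive and has rank exactly $r$.

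### 2.2. Discovery and Learning

Existing guarantees obtain their information from exploration or from coverage assumptions. Spectral methods use randomized actions (Boots et al., 2011; Azizzadenesheli et al., 2016; Shaw et al., 2026). Optimistic algorithms deliberately execute the core tests (Chen et al., 2023). Off-policy evaluation in POMDPs typically assumes that the logged actions cover those of the target policy (Uehara et al., 2023). The recovery bounds of Zhang et al. (2026) allow more states than observations, but assume lower bounds on the probabilities of actions or of action strings.

The closest work on our question is by Murjani and Patel (2026). They decide whether a policy distinguishes two *given* regular decision processes, and they leave identifiability within a class of models open. For Markov chains, Borkar and Varaiya (1979) showed that a greedy learner can settle on a wrong model that its own data never refutes. For linear systems, closed-loop identifiability without added excitation is governed by conditions that compare the order of the controller with the orders of the model (Gustavsson et al., 1977; Gevers et al., 2009). We know of no published counterpart for PSRs.

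Proving generic identifiability by examining a special parameter is standard (Allman et al., 2009). Our passage from local to global uniqueness adapts the tangent space argument of Connelly (2005) for bar frameworks. Our use of a deleted letter resembles the redundant rigidity of Hendrickson (1992). Singer and Cucuringu (2010) brought these rigidity ideas to matrix completion.

## 3. Split Policies

A policy is *split* if the actions can be divided into two nonempty groups, numbered 0 and 1, with the following property. For some map $\tau:\mathcal Z\to\{0,1\}$, every action available at a history of $L$ ending in $z$ belongs to group $\tau(z)$. The policy is *eventually split* if this holds at all but finitely many histories.

A letter $z$ *links* two actions if each of them is available at infinitely many histories of $L$ that end in $z$. The policy is *linked* if the links join all actions into one connected graph.

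Every policy is either linked or eventually split, and never both. Indeed, if the graph is disconnected, one component can serve as group 0, and an eventual split forbids links between its groups.

Consider a finite-state controller with deterministic memory updates, in which every memory state can be reached from every other. Whatever follows a letter once then follows it infinitely often. Such a controller is therefore either linked or split. Table 1 gives examples.

*Table 1. Here $f$ maps $\mathcal O$ onto $\mathcal A$. The two periodic policies use $\mathcal A=\{\alpha,\beta\}$.*

| Policy | Type |
|---|---|
| $a_{n+1}=f(o_n)$ | split |
| $a_{n+1}=f(o_{n-1})$ | linked |
| $\alpha\beta\alpha\beta\ldots$ | split |
| $\alpha\alpha\beta\alpha\alpha\beta\ldots$ | linked |
| uniform random | linked |

**Theorem 1** *Let $r\ge2$, let $\theta\in\Theta_r$ be generic with positive entries, and let $\pi$ be split. Then infinitely many systems of rank at most $r$ fit $p_\theta$.*

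**Proof.** Let $\sigma(a)$ be the group of action $a$. Fix a letter $z$, and a letter $t$ whose action is not in group $\tau(z)$. By Lemma 1 there are vectors $y,c$ with
$$\mathbf 1^\top y=0\ne\mathbf 1^\top B_ty,\qquad c^\top x=0\ne c^\top B_zx .$$
Put $G_0=I$ and $G_1=I+\epsilon yc^\top$. Both matrices fix $\mathbf 1^\top$ and $x$. Define
$$B'_{ao}=G_{\tau(ao)}B_{ao}G_{\sigma(a)}^{-1}.$$
For small $\epsilon$ these matrices are positive and satisfy (1). With initial vector $x$ they define a system $q$.

Along a history of $L$, adjacent factors $G$ cancel, so $q$ fits. On the other hand,
$$q(zt)=\mathbf 1^\top B_tG_1^{\pm1}B_zx .$$
This differs from $p_\theta(zt)$ by a nonzero multiple of either $\epsilon$ or $\epsilon/(1+\epsilon c^\top y)$. Different small values of $\epsilon$ thus give different systems. □

The proof shows what can go wrong. A model may use different coordinates for the state in different parts of the data, and the policy may never force these coordinates to be compared.

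## 4. Linked Policies

We now show that a linked policy forces the comparison.

**Theorem 2** *Let $p=p_\theta$ be a generic system of rank $r$, and let $\pi$ be any linked policy.*

*(a) If $|\mathcal O|\ge|\mathcal A|$, only finitely many systems of rank at most $r$ fit.*

*(b) If $|\mathcal O|>|\mathcal A|$, then $p$ is the only system of rank at most $r$ that fits.*

Call $\theta'=(x',(B'_z))\in\Theta_r$ a *competitor* if $p_{\theta'}=p$ on $L$. The proof covers all competitors, whether or not $p_{\theta'}$ is nonnegative. It has three steps. We describe a competitor by finitely many changes of basis, rule out small differences between them, and then treat arbitrary differences.

### 4.1. Changes of Basis

For each $h\in L$, choose a word $v(h)$ of length $r-1$ with $h\,v(h)\in L$. There are finitely many triples $(v(h),z,v(hz))$ with $hz\in L$. Choose $N$ so that every triple arising from some $h$ with $|h|\ge N$ arises from infinitely many $h$. Let $L_N=\{h\in L:|h|\ge N\}$.

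The triples arising from $L_N$ are the labelled *edges* $(v,z,v')$ of a finite graph with vertex set $V=v(L_N)$. We call $v'$ the *head* of the edge. The graph depends only on $\pi$ and $r$.

Let $V_a$ be the set of vertices $v(h)$ such that $h\in L_N$ and $a$ is available at $h$. The sets $V_a$ cover $V$. A vertex has an outgoing edge labelled $ao$ if and only if it lies in $V_a$. Since $\pi$ is linked, every $V_a$ is nonempty, so every letter labels an edge.

If $z$ links $a$ and $b$, then some $z$-edge has its head in $V_a$ and some $z$-edge has its head in $V_b$. This gives a second principle.

> **(C)** Let $Y$ be a set of letters whose links connect all actions. Suppose a function on $V$ is constant on each $V_a$ and, for each $z\in Y$, constant on the heads of the $z$-edges. Then it is constant.

**Lemma 2** *For every competitor there are invertible matrices $M_v$, $v\in V$, such that $x'(h)=M_{v(h)}x(h)$ for all $h\in L_N$, and*
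$$\mathbf 1^\top M_v=\mathbf 1^\top,\qquad B'_zM_v=M_{v'}B_z\quad\text{for every edge }(v,z,v'). \tag{2}$$

**Proof.** Any infinite set of histories contains $r$ of distinct lengths. By Lemma 1, its vectors $x(h)$ span $\mathbb R^r$.

For $v\in V$, let $\Omega_v$ have rows $\mathbf 1^\top B_w$, where $w$ runs over the $r$ prefixes of $v$. Define $\Omega'_v$ likewise from $\theta'$. If $v(h)=v$, then all the words $hw$ lie in $L$, so
$$\Omega'_vx'(h)=\Omega_vx(h).$$
This holds for infinitely many $h$, and $\Omega_v$ is invertible by Lemma 1. Hence $\Omega'_v$ is invertible too. Put $M_v=(\Omega'_v)^{-1}\Omega_v$, so that $x'(h)=M_vx(h)$. The row of $\Omega'_vM_v=\Omega_v$ for the empty prefix gives $\mathbf 1^\top M_v=\mathbf 1^\top$.

If $h\in L_N$ gives the edge $(v,z,v')$, then
$$B'_zM_vx(h)=x'(hz)=M_{v'}B_zx(h).$$
Infinitely many $h$ give this edge, and their vectors $x(h)$ span. □

Fix a vertex $v_0$. Changing the competitor's basis by $M_{v_0}$ preserves both (1) and $p_{\theta'}$, so we may assume $M_{v_0}=I$.

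The matrices $M_v$ then determine the competitor. They determine each $B'_z=M_{v'}B_zM_v^{-1}$, which is invertible. They also determine $x'=(B'_h)^{-1}M_{v(h)}x(h)$, for any $h\in L_N$. In particular, if all $M_v$ equal $I$, then $\theta'=\theta$.

### 4.2. Small Perturbations

Call a set $Y$ of letters *adequate* if its links connect all actions and, for each action $a$, it contains at least $|\mathcal A|$ letters of the form $ao$. The next lemma is the scalar core of the proof.

**Lemma 3** *Let $Y$ be adequate, and let $(\lambda_z)_{z\in\mathcal Z}$ be real numbers algebraically independent over $\mathbb Q$. Suppose $f:V\to\mathbb R$ satisfies*
$$f(u')-f(v')=\lambda_z\big(f(u)-f(v)\big) \tag{3}$$
*for all pairs of edges $(u,z,u')$ and $(v,z,v')$ with $z\in Y$. Then $f$ is constant.*

**Proof.** The equations have coefficients in the field $K=\mathbb Q(\lambda)$. Their real solutions are spanned by solutions with values in $K$, so we may assume that $f$ takes values in $K$.

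Give the variables $\lambda_z$ distinct positive integer weights $n_z$. Let $\deg$ denote the weighted degree of a polynomial, extended to $K$ by $\deg(P/Q)=\deg P-\deg Q$ and $\deg0=-\infty$. Put
$$d(u,v)=\deg\big(f(u)-f(v)\big).$$
Then $d(u,w)\le\max\{d(u,v),d(v,w)\}$, with equality when the two terms differ.

Any $k$ vertices realize at most $k-1$ distinct finite values of $d$. To see this, add the vertices one at a time. If $s$ is the new vertex and $w$ is an earlier vertex minimizing $d(s,w)$, then every $d(s,t)$ equals $d(s,w)$ or $d(w,t)$. At most one new value appears.

Let $\Delta$ be the largest value of $d(u,v)$ over pairs that lie in a common $V_a$. Suppose that $\Delta>-\infty$, and that it is attained by $u,v\in V_a$. For each letter $z=ao$ in $Y$, take $z$-edges from $u$ and $v$. By (3), their heads satisfy
$$d(u',v')=\Delta+n_z>\Delta .$$

Choose one representative from each set $V_b$, $b\in\mathcal A$. Every vertex is within $\Delta$ of some representative. Hence any value of $d$ above $\Delta$ is also realized by two representatives. At most $|\mathcal A|$ representatives thus realize at least $|\mathcal A|$ distinct values $\Delta+n_z$, which is impossible.

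So $\Delta=-\infty$, and $f$ is constant on each $V_a$. By (3), it is also constant on the heads of the $z$-edges for each $z\in Y$. Now apply (C). □

To linearize (2), define the real vector spaces
$$\mathcal U=\Big\{(U_z)_{z\in\mathcal Z}:\mathbf 1^\top\sum_oU_{ao}=0\text{ for all }a\Big\},\qquad \mathcal P=\big\{(\Phi_v)_{v\in V}:\mathbf 1^\top\Phi_v=0\text{ for all }v\big\},$$
whose components are $r\times r$ matrices. Define a linear map $J_B$ on $\mathcal U\times\mathcal P$, with one matrix component for each edge, by
$$J_B(U,\Phi)_{(v,z,v')}=U_z+B_z\Phi_v-\Phi_{v'}B_z .$$

**Lemma 4** *Let $\theta$ be generic and $Y$ adequate. If $J_B(U,\Phi)$ vanishes on all edges with labels in $Y$, then $\Phi_v$ does not depend on $v$.*

**Proof.** Subtracting the equations for two edges with the same label $z\in Y$ gives
$$(\Phi_{u'}-\Phi_{v'})B_z=B_z(\Phi_u-\Phi_v). \tag{4}$$
Constant families in $\mathcal P$ solve (4) at every point of $\Theta_r$. By (G), it suffices to find one point at which there are no other solutions.

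Take a diagonal point whose $\beta^1,\ldots,\beta^r$ are positive and have algebraically independent free coordinates. Entry $(i,j)$ of (4) is equation (3) with $\lambda_z=\beta^i_z/\beta^j_z$.

For $i\ne j$, these ratios are algebraically independent. Indeed, consider any positive $\lambda$ that has, for each action, one entry above 1 and one below 1. For each $a$ there is a positive probability vector $(\beta^j_{ao})_o$ with $\sum_o\lambda_{ao}\beta^j_{ao}=1$, and we may put $\beta^i_z=\lambda_z\beta^j_z$. So the rational map $(\beta^i,\beta^j)\mapsto\lambda$ has an open set in its image. No nonzero polynomial vanishes on that image, and hence none with rational coefficients vanishes at the image of an algebraically independent point.

By Lemma 3, every off-diagonal entry of $\Phi_v$ is independent of $v$. The columns of $\Phi_v$ sum to zero, so the same holds for the diagonal entries. □

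### 4.3. Arbitrary Competitors

A competitor need not be close to $\theta$. The next lemma transfers linear information between the two.

We use two facts about derivations, which are additive maps $D$ with $D(st)=sD(t)+tD(s)$ (Lang, 2002, Chapter VIII, §5). Any derivation from a subfield $K\subseteq\mathbb R$ into $\mathbb R$ extends to all of $\mathbb R$. If $s$ is transcendental over $K$, the value of the extension at $s$ may be prescribed. Derivations act on matrices entry by entry.

**Lemma 5** *Let $\theta$ be generic, let $B'$ satisfy (1), and let invertible matrices $M_v$ satisfy (2). Define an invertible linear map $T$ on families of matrices indexed by edges, by*
$$T(C)_{(v,z,v')}=M_{v'}C_{(v,z,v')}M_v^{-1}.$$
*Then $T(\operatorname{im}J_B)=\operatorname{im}J_{B'}$.*

**Proof.** By (2),
$$T\big(J_B(0,\Phi)\big)=J_{B'}\big(0,(M_v\Phi_vM_v^{-1})_v\big),$$
and the family $(M_v\Phi_vM_v^{-1})_v$ lies in $\mathcal P$.

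Next let $D$ be any derivation of $\mathbb R$. Apply it to $B'_zM_v=M_{v'}B_z$ and multiply on the right by $M_v^{-1}$. With $\Psi_v=(DM_v)M_v^{-1}$, this gives
$$M_{v'}(DB_z)M_v^{-1}=DB'_z+B'_z\Psi_v-\Psi_{v'}B'_z .$$
Differentiating (1) and the first part of (2) shows that $DB,DB'\in\mathcal U$ and $\Psi\in\mathcal P$. Thus
$$T\big(J_B(DB,0)\big)=J_{B'}(DB',\Psi). \tag{5}$$

Since $\theta$ is generic, the partial derivative with respect to each free coordinate is a derivation of $\mathbb Q(\theta)$. Extend each one to $\mathbb R$. The resulting families $DB$ span $\mathcal U$. Therefore $T(\operatorname{im}J_B)\subseteq\operatorname{im}J_{B'}$.

By (G), $\operatorname{rank}J_{B'}\le\operatorname{rank}J_B$. The inclusion must be an equality. □

**Proof of Theorem 2(a).** When $|\mathcal O|\ge|\mathcal A|$, the set $\mathcal Z$ is adequate. By Lemma 4, the kernel of $J_B$ consists exactly of the pairs with constant $\Phi$ and $U_z=\Phi B_z-B_z\Phi$. It has dimension $r(r-1)$.

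Let $(B',M)$ be any solution of (1) and (2) with invertible $M_v$ and $M_{v_0}=I$. By Lemma 5, the kernel of $J_{B'}$ also has dimension $r(r-1)$. It contains the corresponding pairs with constant $\Phi$, so it contains nothing else.

Let $D$ be a derivation of $\mathbb R$ that vanishes on $\mathbb Q(\theta)$. By (5), $(DB',\Psi)$ lies in this kernel. Hence $\Psi_v=\Psi_{v_0}=0$, and $DM_v=0$ for every $v$. Since this holds for every such $D$, all entries of the $M_v$ are algebraic over $\mathbb Q(\theta)$.

The possible families $(M_v)$ therefore form a countable set. This set is also semialgebraic, so it is finite. By Section 4.1, each family determines at most one function $p_{\theta'}$. □

**Proof of Theorem 2(b).** We show that all $M_v$ are equal. For $r=1$ this follows from $\mathbf 1^\top M_v=\mathbf 1^\top$, so let $r\ge2$.

Choose a set $Y_0$ of at most $|\mathcal A|-1$ letters whose links connect all actions. Fix an action $a$ and a letter $z^*=ao^*$ outside $Y_0$. Since $|\mathcal O|-1\ge|\mathcal A|$, the set $Y=\mathcal Z\setminus\{z^*\}$ is adequate.

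Fix $y\ne0$ with $\mathbf 1^\top y=0$, and let $c\in\mathbb R^r$ be arbitrary. Define $U'\in\mathcal U$ by $U'_{z^*}=yc^\top$ and $U'_z=0$ otherwise. By Lemma 5 there is a pair $(U,\Phi)$ such that
$$U_z+B_z\Phi_v-\Phi_{v'}B_z=M_{v'}^{-1}U'_zM_v\quad\text{on every edge.} \tag{6}$$
The right side vanishes for $z\in Y$. By Lemma 4, $\Phi$ is constant. The left side of (6) is then the same on all $z^*$-edges.

Take $u,v\in V_a$, with $z^*$-edges to $u'$ and $v'$. We have shown that
$$(M_{u'}^{-1}y)(c^\top M_u)=(M_{v'}^{-1}y)(c^\top M_v)\quad\text{for all }c .$$
Taking $c=\mathbf 1$ gives $M_{u'}^{-1}y=M_{v'}^{-1}y$, and this vector is nonzero. Hence $c^\top M_u=c^\top M_v$ for all $c$, so $M_u=M_v$.

Thus $M$ is constant on each $V_a$. Since $M_{v'}=B'_zM_vB_z^{-1}$, it is also constant on the heads of the $z$-edges for each $z$. By (C), every $M_v$ equals $M_{v_0}=I$, and so $\theta'=\theta$. □

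### 4.4. Too Few Observations

Theorem 2(a) fails with one observation fewer.

**Theorem 3** *Let $|\mathcal A|=|\mathcal O|+1$ and $r>|\mathcal O|$. There is a linked deterministic policy under which, for every generic $\theta\in\Theta_r$ with positive entries, infinitely many systems of rank at most $r$ fit $p_\theta$.*

**Proof.** Name the actions $a_*$ and $a_o$ for $o\in\mathcal O$. The controller has memory states $\mathsf s$, $\mathsf f$ and $\mathsf w_o$, and starts in $\mathsf f$.

- In $\mathsf s$ it takes $a_*$ and stays in $\mathsf s$.
- In $\mathsf f$ it takes $a_*$, observes some $o$, and moves to $\mathsf w_o$.
- In $\mathsf w_o$ it takes $a_o$. It moves to $\mathsf s$ on one designated observation, and to $\mathsf f$ on the others.

The letter $a_*o$ links $a_*$ with $a_o$, so the policy is linked.

Since $r>|\mathcal O|$, some $y\ne0$ satisfies $\mathbf 1^\top B_{a_*o}y=0$ for all $o$. Then $\mathbf 1^\top y=0$ as well. Let $h\in L$ be a history of length two that returns to $\mathsf f$. By Lemma 1, some $c$ satisfies $c^\top x=0\ne c^\top x(h)$. Put
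$$G_{\mathsf s}=I,\qquad G_{\mathsf f}=I+\epsilon yc^\top,\qquad G_{\mathsf w_o}=B_{a_*o}G_{\mathsf f}B_{a_*o}^{-1}.$$
All these matrices fix $\mathbf 1^\top$, and $G_{\mathsf f}x=x$.

For each transition from $m$ to $m'$ on letter $z$, put $B'_z=G_{m'}B_zG_m^{-1}$. This is well defined, because only the letters $a_*o$ occur twice, and both occurrences give $B_{a_*o}$. For small $\epsilon$ we obtain a system $q$ with positive parameters, and it fits by cancellation.

By Lemma 1, some word $t$ using only the action $a_*$ has $\mathbf 1^\top B_ty\ne0$. Then
$$q(ht)=p_\theta(ht)+\epsilon\,(\mathbf 1^\top B_ty)\,(c^\top x(h)),$$
which varies with $\epsilon$. □

## 5. Estimating Unexecuted Tests

Suppose we have $n$ independent trajectories of length $H$. Let $S$ be the set of their prefixes, and let $\#$ count the trajectories with a given prefix. On $S$, use the unknown-policy estimator of Bowling et al. (2006),
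$$\tilde p(a_1o_1\ldots a_ko_k)=\prod_{i=1}^k\frac{\#a_1o_1\ldots a_io_i}{\#a_1o_1\ldots a_i}.$$

For each $k$, minimize $\max_{h\in S}|q(h)-\tilde p(h)|$ over systems $q$ of rank at most $k$. The minimum is attained, since these systems form a closed, hence compact, subset of $[0,1]^{\mathcal Z^*}$. It is zero for large $k$, since $\tilde p$ can be extended by using uniform observation probabilities wherever there is no data.

Let $\hat p$ be a minimizer for the least $k$ at which the minimum is at most $n^{-1/4}$. This procedure uses neither $\pi$ nor $r$.

**Theorem 4** *Let $|\mathcal O|>|\mathcal A|$, let $p$ be a generic system of rank $r$, and let $\pi$ be linked. There is an $H_0$, depending on $p$ and $\pi$, with the following property. For each fixed $H\ge H_0$, the system $\hat p$ has rank $r$ with probability tending to one, and*
$$\hat p(t)-p(t)=O_P(n^{-1/2})$$
*for every fixed word $t$, whether or not $t\in L$.*

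**Proof.** Consider the polynomials $\theta'\mapsto p_{\theta'}(h)-p(h)$ for $h\in L$. By Hilbert's basis theorem, those with $|h|\le H_0$ generate the same ideal, for some $H_0$. Fix $H\ge H_0$, and let $\|\cdot\|$ be the maximum norm over the histories of $L$ of length at most $H$. By the proof of Theorem 2(b),
$$\|p_{\theta'}-p\|=0\quad\text{implies}\quad p_{\theta'}=p\qquad\text{for all }\theta'\in\Theta_r. \tag{7}$$

All the histories in this norm have positive probability. With probability tending to one they all belong to $S$, and $\|\tilde p-p\|=O_P(n^{-1/2})$ by the central limit theorem. By (7) and compactness, systems of rank below $r$ are at positive distance from $p$. So the procedure selects $k=r$ with probability tending to one, and then
$$\|\hat p-p\|\le2\|\tilde p-p\|.$$

It remains to prove $|q(t)-p(t)|\le C_t\|q-p\|$ for systems $q$ of rank at most $r$ with $\|q-p\|$ small. By (7) and compactness, $\|q-p\|\to0$ implies $q\to p$ at every word.

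Choose words $w_1=\phi,w_2,\ldots,w_r$ of distinct lengths, and let $\Omega$ have rows $\mathbf 1^\top B_{w_i}$. Put
$$Q=\big(q(w_jw_i)\big)_{i,j},\qquad Q_z=\big(q(w_jzw_i)\big)_{i,j}.$$
By Lemma 1, $Q$ is invertible for $q$ near $p$. The usual PSR formulas
$$x'=\Omega^{-1}\big(q(w_i)\big)_i,\qquad B'_z=\Omega^{-1}Q_zQ^{-1}\Omega$$
then give a point $\theta'\in\Theta_r$ with $p_{\theta'}=q$. Moreover $\theta'\to\theta$ as $q\to p$.

Let $F(\theta')$ list the values $p_{\theta'}(h)$ that enter the norm. By (G), the Jacobian of $F$ has maximal rank at $\theta$, and hence constant rank nearby. By the constant rank theorem, any $\theta'$ near $\theta$ is within $C\|p_{\theta'}-p\|$ of a nearby point $\theta''$ with $F(\theta'')=F(\theta)$. By (7), $p_{\theta''}(t)=p(t)$. The value at $t$ is a locally Lipschitz function of the parameters, which gives the bound. □

Since $p$ is positive, every fixed prediction $p(ht)/p(h)$ is estimated at the same rate. So is the value of any fixed finite-horizon policy, even one that the logging policy never follows.

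## 6. Acting to Maximize Reward

Fix any reward criterion. Call a model $q$ and a policy $\pi$ *self-confirming* if $\pi$ is optimal for $q$, and $q$ fits the data that $\pi$ gathers from the true system. Such a pair gives a greedy learner no reason to change either its model or its behavior. In Markov chains, this is how learning can stop at a poor policy (Borkar & Varaiya, 1979).

**Theorem 5** *Let $|\mathcal O|>|\mathcal A|$ and let $p$ be a generic system of rank $r$. For every reward criterion and every self-confirming pair $(q,\pi)$ with $q$ of rank at most $r$, either $\pi$ is eventually split, or $q=p$ and $\pi$ is optimal for $p$.*

**Proof.** If $\pi$ is not eventually split, it is linked. Theorem 2(b) holds for all linked policies at once, so it applies however $\pi$ was chosen. □

With two actions, a self-confirming model of rank at most $r$ can therefore be wrong only if its policy eventually uses nothing beyond the last action and observation.

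As an example, take observations $\{0,1,2\}$ and four states that record whether each of the last two observations was 0. The next observation is 0 with probability $0.8$ if the observation before last was 0, and with probability $0.2$ otherwise. The other two observations are equally likely. The two actions are bets on whether the next observation is 0. They do not affect the system, and a correct bet earns reward 1. The optimal policy bets according to the observation before last.

Now perturb this to any sufficiently close four-state system with positive parameters, in which actions may affect the dynamics. The last two letters still place the belief uniformly close to the corresponding state. One-step predictions thus remain uniformly close to the original ones, and so do optimal action values for any fixed discount factor. From the third step on, the optimal policy is unchanged. It is deterministic and linked. Hence almost every system in this open set is determined, among systems of rank at most four, by its own optimal behavior.

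## 7. Conclusion

For generic systems with more observations than actions, a policy does not need to try different actions at the same history. It suffices that the last action-observation pair does not eventually settle which group the next action comes from. The lowest-rank model that fits is then correct for every test, and it can be estimated at the parametric rate. For strongly connected finite-state controllers and generic systems with positive parameters and rank at least two, this condition is also necessary.

Several questions remain open. Genericity excludes systems with built-in zeros or tied parameters, including POMDPs whose transition and observation kernels are constrained to factor. With equally many observations and actions, we prove finiteness but not uniqueness. Policies that violate a split at only finitely many histories are not classified. Finally, the estimator assumes resets, and we give no polynomial bound on its constants or its running time.
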